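# Why is the Goemans-Williamson MAX CUT Analysis Tight?

Claude

*Autonomous unpublished manuscript*

## Abstract

Karloff proved that the Goemans-Williamson algorithm for MAX CUT, if it may round any optimal solution of its relaxation, has performance ratio exactly $\alpha=\frac{2}{\pi}\min_{0<\theta\le\pi}\frac{\theta}{1-\cos\theta}$, and that adding valid linear constraints does not change this. We give a short, self-contained proof. The instances are simple unweighted graphs whose edges all subtend the same angle, and the only spectral computation concerns the six vertices of an octahedron. A random permutation of coordinates then gives the theorem in its original form, for Karloff's own graphs.

## 1 Introduction

A randomized algorithm for MAX CUT is judged by its *performance ratio*

$$\inf\frac{E[W]}{OPT},$$

where $W$ is the weight of the cut it returns, $OPT$ is the weight of a maximum cut, and the input ranges over nonnegatively weighted graphs with $OPT>0$. The algorithm of Goemans and Williamson [GW], called **Algorithm GW** below, rounds an optimal solution of a semidefinite program. There may be several optimal solutions. As in [K], the algorithm may be handed any one of them, so the infimum covers this choice too.

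Goemans and Williamson showed that the ratio is at least $\alpha=0.87856\ldots$. Karloff [K] showed that it equals $\alpha$ and, with Feige, that it remains $\alpha$ when any valid linear constraints are added. The difficulty is to place the vertices of a graph on a sphere so that the edges subtend nearly the worst angle, and to prove that this placement is *optimal*.

Earlier proofs go in one of two ways. The first fixes the angle exactly and pays for this in the proof of optimality. Karloff uses graphs from the Johnson scheme. He quotes a formula expressing their eigenvalues as alternating sums of binomial coefficients, and estimates these sums in several cases. Alon and Sudakov [AS] use the Hamming scheme, where the sums are Krawtchouk polynomials; see also [ASZ]. Brouwer, Cioabă, Ihringer and McGinnis [BCIM] prove sharp eigenvalue inequalities for both schemes by induction, using identities for these sums.

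The second way, the shortest previously known to us, uses the noisy hypercube, in which a random edge flips each coordinate independently (see [O, OW]). The eigenvalues are now products and are easy to bound. However, the edges subtend many different angles, so one must discard loops and analyze the rounding by a concentration argument in growing dimension. The resulting instances are weighted, whereas Karloff's are not.

We obtain a single angle and a product structure at the same time. Each coordinate will be a vertex of an octahedron. An edge turns a fixed number of coordinates through a right angle and reverses the rest. Averaging over right-angle turns annihilates every odd function, so there is no alternating sum to estimate. The proof needs no eigenvalue formula from association schemes, no induction, no concentration argument and no edge weights.

Like Karloff's theorem, the result concerns the loss in rounding and not the integrality ratio. On our graphs the relaxation is exact.

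### 1.1 A Summary of the Algorithm

Given weights $w_{ij}\ge0$ on the pairs of $n$ vertices, Algorithm GW solves the following program (SD), which we regard as solved exactly:

$$\max\ \sum_{i<j}w_{ij}\frac{1-z_i\cdot z_j}{2}\qquad\text{over unit vectors } z_1,\dots,z_n\in\mathbf R^n.$$

Cuts correspond to one-dimensional solutions $z_i=\pm1$, so the optimal value $z^*$ is at least $OPT$. A constraint $\sum_{i<j}a_{ij}\,z_i\cdot z_j\ge c$ is *valid* if all these one-dimensional solutions satisfy it. Thus $z^*\ge OPT$ also holds after valid constraints are added.

The algorithm then splits the vectors by a uniformly random hyperplane through the origin. An edge whose ends are at angle $\theta$ is cut with probability $\theta/\pi$, and it contributes $(1-\cos\theta)/2$ per unit weight to $z^*$. The quotient of these two numbers is

$$h(\theta)=\frac2\pi\cdot\frac{\theta}{1-\cos\theta}\ \ge\ \alpha\qquad(0<\theta\le\pi).$$

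Hence $E[W]\ge\alpha z^*\ge\alpha\cdot OPT$, with or without added constraints.

## 2 Upper Bounds on the Performance Ratio

Let $O$ consist of the six vectors

$$\pm(1,1,-1,-1),\qquad\pm(1,-1,1,-1),\qquad\pm(1,-1,-1,1).$$

They form an octahedron: each is opposite to one of the others and orthogonal to the remaining four.

Fix integers $k\ge1$ and $0\le b\le k/2$, and put

$$\rho=\frac bk-1\in\left[-1,-\frac12\right].$$

The graph $H(k,b)$ has vertex set $O^k$. Vertices $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_k)$ are adjacent if $x_i\perp y_i$ for exactly $b$ indices $i$, and $y_i=-x_i$ for all other $i$. This is a simple regular graph on $n=6^k$ vertices. Let $P$ be its adjacency matrix divided by its degree.

**Theorem 1.** If $0\le b\le k/2$, then every eigenvalue of $P$ is at least $\rho$.

The proof comes after its consequences. Read each vertex $x$ as a vector with $4k$ entries $x(1),\dots,x(4k)\in\{-1,1\}$. Let $v_x=x/\sqrt{4k}$, padded with zeros to lie in $\mathbf R^n$. These are unit vectors, and

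$$v_x\cdot v_y=\frac{-4(k-b)}{4k}=\rho\qquad\text{for every edge }xy.\tag{1}$$

Write $e$ for the number of edges and $E_{x\sim y}$ for the average over ordered adjacent pairs.

**Theorem 2.** If $0\le b\le k/2$, then $(v_x)$ is an optimal solution of (SD) for $H(k,b)$, and $z^*=e(1-\rho)/2$.

**Proof.** Let $(z_x)$ be any unit vectors. Apply Theorem 1 to each coordinate of these vectors and add:

$$E_{x\sim y}[z_x\cdot z_y]=\frac1n\sum_{x,y}P_{xy}\,z_x\cdot z_y\ \ge\ \frac\rho n\sum_x\|z_x\|^2=\rho.\tag{2}$$

So no solution has value above $e(1-\rho)/2$. By (1), the vectors $v_x$ attain this value. ■

The next lemma and its proof are those of Karloff and Feige [K].

**Lemma 3.** If $0\le b\le k/2$, then $(v_x)$ satisfies every valid constraint, and $OPT=z^*$.

**Proof.** For all $x$ and $y$,

$$v_x\cdot v_y=\frac1{4k}\sum_{l=1}^{4k}x(l)\,y(l).$$

Thus any affine function of the dot products, evaluated at $(v_x)$, is the average of its values at the $4k$ cuts $x\mapsto x(l)$. A valid constraint holds at each of these cuts, and therefore at $(v_x)$. Likewise the average weight of these cuts is $z^*$, so $OPT\ge z^*$. The reverse inequality always holds. ■

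We can now prove the main theorem.

**Theorem 4.** For every $\epsilon>0$ there are integers $k\ge1$ and $0\le b\le k/3$ with the following property. On $H(k,b)$, the solution $(v_x)$ is optimal for (SD) augmented by any family of valid constraints, and rounding it gives $E[W]\le(\alpha+\epsilon)\,OPT$. Hence the performance ratio of Algorithm GW, taken over all optimal solutions, is exactly $\alpha$, with or without such constraints.

**Proof.** Optimality follows from Theorem 2 and Lemma 3, which also give $OPT=e(1-\rho)/2$. By (1), every edge is cut with probability $\arccos(\rho)/\pi$. Therefore

$$\frac{E[W]}{OPT}=h(\arccos\rho).$$

The numbers $\rho=b/k-1$ with $0\le b\le k/3$ are dense in $[-1,-2/3]$, and $h$ is continuous. So it suffices that $h$ attain its minimum in $[\theta_0,\pi]$, where $\theta_0=\arccos(-2/3)$.

This is well known, the minimum being at $\cos\theta\approx-0.689$, and here is a check. On $(0,\pi)$ the derivative $h'$ has the sign of $\tan(\theta/2)-\theta$. This function is convex and vanishes at $0$. It is negative at $\theta_0$, since $\tan(\theta_0/2)=\sqrt5<\pi/2+2/3<\theta_0$. Hence $h$ decreases on $(0,\theta_0]$. ■

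For example, $H(3,1)$ is a 12-regular graph on 216 vertices, and its ratio $h(\theta_0)$ is already below $0.8788$.

It remains to bound the eigenvalues.

**Proof of Theorem 1.** For $g:O\to\mathbf R$, let $(Ng)(u)=g(-u)$, and let $(Mg)(u)$ be the average of $g$ over the four points orthogonal to $u$. The functions on $O$ split into three common eigenspaces:

| functions | dimension | eigenvalue of $N$ | eigenvalue of $M$ |
|---|---|---|---|
| odd | 3 | $-1$ | $0$ |
| constant | 1 | $1$ | $1$ |
| even, with sum zero | 2 | $1$ | $-1/2$ |

Indeed, if $g$ has sum zero, then $4(Mg)(u)=-g(u)-g(-u)$.

For a $b$-element set $B\subseteq\{1,\dots,k\}$, let $P_B$ be the $k$-fold tensor product with $M$ in the positions of $B$ and $N$ elsewhere. By the definition of adjacency, $P=E[P_B]$ for a uniformly random $B$.

Choose a basis of each space in the table. The products $g_1(x_1)\cdots g_k(x_k)$ of these basis functions form a basis for the functions on $O^k$. Each product is an eigenvector of every $P_B$, and its eigenvalue $\lambda_B$ is a product of eigenvalues from the table. It is therefore an eigenvector of $P$ with eigenvalue $E[\lambda_B]$. There are two cases.

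* Some $g_i$ is odd. Then $\lambda_B=0$ if $i\in B$, and $\lambda_B\ge-1$ otherwise. So $E[\lambda_B]\ge-\Pr[i\notin B]=\rho$.
* No $g_i$ is odd. Then each $\lambda_B$ is one of $1,-\frac12,\frac14,-\frac18,\dots$. So $E[\lambda_B]\ge-\frac12\ge\rho$. ■

This completes the proof that the ratio is $\alpha$. Karloff states his result [K, Theorem 10] for the particular graphs $J(m,m/2,b)$ with $b\le m/12$. Their vertices are the $(m/2)$-subsets of $\{1,\dots,m\}$, and $S,T$ are adjacent when $|S\cap T|=b$. That statement follows by symmetry. Identify each subset with its $\pm1$ incidence vector $x$, and again put $v_x=x/\sqrt m$.

**Corollary 5.** Theorem 4 holds with $J(m,m/2,b)$ in place of $H(k,b)$, where $m=4k$ and so $b\le m/12$.

**Proof.** Call the two graphs $J$ and $H$. The vectors of $S$ and $T$ have dot product $4|S\cap T|-m$, so adjacency in $J$ means exactly that $v_x\cdot v_y=\rho$. Thus (1) holds for $J$, and $H$ is a subgraph of $J$.

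The sizes of $S\cap T$, $S\setminus T$ and $T\setminus S$ are the same for all edges of $J$. Hence a uniformly random permutation $\sigma$ of the $m$ coordinates sends any fixed edge to a uniformly random edge of $J$. For any unit vectors $(z_x)$ indexed by the vertices of $J$, applying (2) for each $\sigma$ gives

$$E_{x\sim y\text{ in }J}[z_x\cdot z_y]=E_\sigma\,E_{x\sim y\text{ in }H}[z_{\sigma x}\cdot z_{\sigma y}]\ \ge\ \rho.$$

Theorem 2, Lemma 3 and Theorem 4 used only this bound, equation (1), and the fact that the vertices are $\pm1$ vectors. They therefore apply to $J$. ■

Karloff's intermediate results also cover $m\equiv2\pmod4$. His main theorem does not need that case, and we have not treated it.

## 3 Acknowledgments

The overall plan is Karloff's [K]: embed the vertices as sign vectors, certify optimality by the least eigenvalue, and view the embedding as an average of cuts. He credits Feige with the extension to all valid constraints. Inequality (2) is the standard eigenvalue bound for MAX CUT; see [DP, AS]. Diagonalizing one coordinate at a time is borrowed from the noisy hypercube proof [O, OW]. Averaging over copies of a subgraph, as in Corollary 5, is also a standard device; see [KM, CEG].

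What this paper adds is the use of the graphs $H(k,b)$, with the proof of Theorem 1 and their embedding in Karloff's graphs. We know of no earlier use of them for this problem.
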